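# Definite Descriptions as Query Answers: Undecidability, Complexity, and Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A definite description "the $C$" answers a query $Q$ if an ontology guarantees that exactly one object satisfies $C$ and that this object satisfies $Q$. In $\mathcal{ALC}$ with definite descriptions, a proposed answer can be checked in exponential time, and it is known to be decidable whether a *given* individual has a description. We study whether a query has any descriptive answer over a given signature.

We show that this problem is undecidable when answers may contain local or global definite descriptions, even for a fixed TBox and the fixed query "something other than $a$." It is also undecidable for plain $\mathcal{ALC}$ answers, even for the query $\top$. For the intermediate language of $\mathcal{ALC}$ with the universal role, however, it is 2ExpTime-complete. It is 2ExpTime-complete for answers containing descriptions as well, provided that the query uses only the given signature or has finitely many instances in every model. In these decidable cases we construct answers of triple exponential size and prove a triple exponential lower bound. Finally, local and global descriptions answer exactly the same queries, although they differ in expressive power.

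## 1 Introduction

Definite descriptions (DDs) pick out an object by a property that it alone has (Russell 1905). In knowledge representation, their main attraction is that they can replace identifiers which are meaningless to the user, confidential, or missing. Borgida, Toman, and Weddell (2016) therefore proposed that a query should return *singular referring expressions*, that is, concepts which provably identify one object. Toman and Weddell (2019) and Illich and Glimm (2022) developed this proposal for Horn ontologies, with a notion of singularity adapted to logics that cannot express functionality.

Expressive description logics can state the required guarantee themselves. Artale et al. (2021) introduced the *local* description $\{\iota C\}$, which denotes the unique instance of $C$ if there is one. Sochański, Wałęga, and Zawidzki (2026) added the *global* description $\iota C.Q$, read "the $C$ is a $Q$." They showed that the resulting logics $\mathcal{ALC}\iota_L$ and $\mathcal{ALC}\iota_G$ are ExpTime-complete and that the second is more expressive. In their notation, $C$ answers $Q$ under an ontology $\mathcal O$ when
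$$\mathcal O\models\iota C.Q .$$
Their results allow us to verify a description that someone has supplied. To return descriptions in place of identifiers, a system has to find $C$.

For expressive logics, this task has been studied when the object is fixed in advance, that is, for $Q=\{a\}$. It is then a definability problem. It is 2ExpTime-complete for $\mathcal{ALC}$ with nominals, with or without the universal role (Artale et al. 2023), and for the extension with the universal role and DDs, while it is undecidable for negation-free descriptions (Artale et al. 2021). Jung, Kołodziejski, and Wolter (2026) recently showed how to construct interpolants, and hence definitions, in logics with nominals. Their size bound in the presence of the universal role is triple exponential and optimal.

A query, however, does not say which object to describe. The answer has to *choose* an object, and it may choose differently in different models. To our knowledge, the decidability of this problem has not been determined for any of these logics. Table 1 shows our classification, in which decidability is not monotone in the answer language.

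| Answer language | $Q$ uses only symbols allowed in answers | Arbitrary $Q$ |
|---|---|---|
| $\mathcal{ALC}$ | undecidable | undecidable |
| $\mathcal{ALC}$ with the universal role | 2ExpTime-complete | 2ExpTime-complete |
| $\mathcal{ALC}\iota_L$, $\mathcal{ALC}\iota_G$, $\mathcal{ALC}\iota$ | 2ExpTime-complete | undecidable |

*Table 1: Existence of an answer over a given signature under an $\mathcal{ALC}\iota$ ontology.*

We obtain the following results.

- Local and global DDs answer the same queries (Section 3).
- Existence of an answer with DDs is undecidable for a fixed TBox and query, with a single identifier hidden. Existence of an $\mathcal{ALC}$ answer is undecidable for $Q=\top$, with three identifiers hidden. In neither case is there a computable bound on the length of a shortest answer (Section 3).
- In the decidable cases of Table 1, we decide existence in double exponential time and compute an answer in triple exponential time. The procedure for answers with DDs also covers queries that are finite in every model. In particular, it constructs the descriptions of denoting individual names whose existence was decided by Artale et al. (2021) (Section 4).
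- Both bounds are optimal, already for $Q=\top$ (Section 5).

## 2 Description Logics and Descriptive Answers

**Syntax.** Concepts of $\mathcal{ALC}\iota_u$ are given by
$$C::=\top\mid A\mid\neg C\mid C\sqcap C\mid\exists r.C\mid\exists u.C\mid\{\iota C\}\mid\iota C.C,$$
where $A$ is a concept name, $r$ a role name, and $u$ the universal role. Concept names and $\top$ are *atoms*. The logic $\mathcal{ALC}$ omits the last three constructors. The logics $\mathcal{ALC}_u$, $\mathcal{ALC}\iota_L$, and $\mathcal{ALC}\iota_G$ add to it $\exists u.C$, $\{\iota C\}$, and $\iota C.D$, respectively, and $\mathcal{ALC}\iota$ adds both kinds of DDs. We call $\mathcal{ALC}\iota_L$, $\mathcal{ALC}\iota_G$, $\mathcal{ALC}\iota$, and $\mathcal{ALC}\iota_u$ the *DD logics*.

We use the usual abbreviations, with $\bot=\neg\top$. We write $\exists r^k$ and $\forall r^k$ for $k$-fold iteration, and $\langle r\rangle C$ for $\exists r.C\sqcap\forall r.C$. An *ontology* consists of a finite TBox of inclusions $C\sqsubseteq D$ and a finite ABox of assertions $a:C$ and $r(a,b)$.

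**Semantics.** Interpretations $\mathcal I$ and models are as usual, without the unique name assumption, and $u^{\mathcal I}=\Delta^{\mathcal I}\times\Delta^{\mathcal I}$. The extension of $\{\iota C\}$ is $C^{\mathcal I}$ if this set is a singleton, and is empty otherwise. The extension of $\iota C.D$ is $\Delta^{\mathcal I}$ if $C^{\mathcal I}$ is a singleton contained in $D^{\mathcal I}$, and is empty otherwise. Satisfiability of $\mathcal{ALC}\iota_u$ ontologies is in ExpTime, by Artale et al. (2021, Thm. 2) and the equivalence $\iota C.D\equiv\exists u.(\{\iota C\}\sqcap D)$.

A *sentence* is a Boolean combination of concepts $\exists u.C$ and $\iota C.D$. It holds everywhere or nowhere, so we identify a sentence $G$ with the axiom $\top\sqsubseteq G$. Sentences $\exists u.C$ and $\iota C.\top$ are *tests*. The equivalences
$$\{\iota C\}\equiv C\sqcap\iota C.\top,\qquad \iota C.D\equiv\iota C.\top\sqcap\exists u.(C\sqcap D)$$
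put every concept into *test form*, in which $\iota$ is used only to form tests. The number of distinct subconcepts grows linearly.

A concept name $A$ is an *identifier* if the ontology contains $\iota A.\top$. Identifiers thus play the part of nominals.

**Answers.** A *signature* $\Sigma$ is a finite set of concept and role names. Other concept and role names are *hidden*. We write $\mathcal L(\Sigma)$ for the $\mathcal L$ concepts over $\Sigma$.

**Definition 1.** An *$\mathcal L(\Sigma)$ answer* to a concept $Q$ under an ontology $\mathcal O$ is a concept $C\in\mathcal L(\Sigma)$ with $\mathcal O\models\iota C.Q$. The problem of *$\mathcal L$ answer existence* asks, given $\mathcal O$, $Q$, and $\Sigma$, whether there is one.

Our upper bounds allow $\mathcal O$ and $Q$ in $\mathcal{ALC}\iota_u$, and our lower bounds use only $\mathcal{ALC}\iota$. An ABox can be removed by introducing an identifier $A_a$ for each individual name $a$, with axioms $A_a\sqsubseteq C$ and $A_a\sqsubseteq\exists r.A_b$ for the assertions. If the new identifiers are hidden, the answers do not change. Putting $A_a$ into $\Sigma$ allows answers to mention $a$.

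**Example 2.** Let $\mathcal O$ consist of $\iota\mathsf{Chair}.\top$, $\iota\mathsf{Sec}.\neg\mathsf{Chair}$, $\iota\mathsf{Author}.\mathsf{Local}$, and $\iota\mathsf{Chair}.\neg\mathsf{Local}\sqcup\iota\mathsf{Sec}.\neg\mathsf{Local}$. We hide $\mathsf{Author}$ and ask for a referee, $Q=\neg\mathsf{Author}$. Either officer may be the author, but
$$(\mathsf{Chair}\sqcap\neg\mathsf{Local})\sqcup(\mathsf{Sec}\sqcap\iota\mathsf{Chair}.\mathsf{Local})$$
is an answer. There is no $\mathcal{ALC}$ answer. The two-element models would force it to hold both of a non-local chair and of a non-local secretary, and some model contains both.

## 3 Expressiveness and Undecidability

We first give a normal form for answers. A *guard* is a Boolean combination of tests $\exists u.D$ and $\iota D.\top$ with $D\in\mathcal{ALC}(\Sigma)$.

**Lemma 3.** *Let $C\in\mathcal{ALC}\iota_u(\Sigma)$.*

1. *In each interpretation, $C$ has the same extension as some $\mathcal{ALC}(\Sigma)$ concept with no more occurrences of atoms than $C$.*
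2. *One can compute in exponential time guards $G_\alpha$ and concepts $C_\alpha\in\mathcal{ALC}(\Sigma)$ such that every interpretation $\mathcal I$ satisfies exactly one $G_\alpha$, and $C^{\mathcal I}=C_\alpha^{\mathcal I}$ for this $\alpha$.*

*Proof.* For Statement 1, replace each $\{\iota D\}$ by $D$ or $\bot$, and each $\exists u.D$ and $\iota D.E$ by $\top$ or $\bot$, according to its extension.

For Statement 2, put $C$ into test form and let $\alpha$ range over truth assignments to its tests. Obtain $D_\alpha$ from a subconcept $D$ by replacing its outermost tests by their values under $\alpha$. For each test $\exists u.D$ or $\iota D.\top$ in $C$, give $G_\alpha$ the conjunct $\exists u.D_\alpha$ or $\iota D_\alpha.\top$, negated if $\alpha$ makes the test false. By induction from the innermost tests, $\mathcal I\models G_\alpha$ iff $\alpha$ gives every test its value in $\mathcal I$. ∎

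A *rule* is a pair $(G,N)$ of a guard and an $\mathcal{ALC}(\Sigma)$ concept. It is *safe* if every model of $\mathcal O$ and $G$ satisfies $\iota N.Q$. A *plan* is a finite list of safe rules such that every model of $\mathcal O$ satisfies one of their guards.

**Theorem 4.** *For each DD logic $\mathcal L$, an $\mathcal L(\Sigma)$ answer exists iff a plan exists. A plan can be converted in polynomial time into an $\mathcal L(\Sigma)$ answer, and into an $\mathcal{ALC}_u(\Sigma)$ answer if its guards contain no $\iota$.*

*Proof.* If $C$ is an answer, the pairs $(G_\alpha,C_\alpha)$ of Lemma 3 form a plan. Conversely, let $(G_j,N_j)_j$ be a plan and put $H_j=G_j\sqcap\bigsqcap_{l<j}\neg G_l$. Every model satisfies exactly one $H_j$, so $\bigsqcup_j(N_j\sqcap H_j)$ is an answer. This proves the claim about $\mathcal{ALC}_u$.

To obtain a local answer, we use the device from the ExpTime-hardness proof of Sochański, Wałęga, and Zawidzki (2026). Put
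$$E_N(D)=D\sqcup\neg\{\iota(N\sqcup D)\}.$$
If $N^{\mathcal I}=\{d\}$, then $d$ satisfies $E_N(D)$ iff $D^{\mathcal I}\ne\emptyset$. Obtain $H_j'$ from $H_j$ by replacing $\exists u.D$ with $E_{N_j}(D)$ and $\iota D.\top$ with $E_{N_j}(\{\iota D\})$. Then $\bigsqcup_j(\{\iota N_j\}\sqcap H'_j)$ is an $\mathcal{ALC}\iota_L$ answer. Its DDs are nested at most twice, so its test form is an $\mathcal{ALC}\iota_G$ answer that is longer by only a constant factor. ∎

Thus all four DD logics have the same answer existence problem.¹ Provided that nothing is hidden, this problem is no harder than entailment. To see this, put $\mathcal O$ and $Q$ into test form. Call an element $d$ of a model $\mathcal I$ *pinned* if $D^{\mathcal I}=\{d\}$ for some test $\iota D.\top$ occurring in $\mathcal O$ or $Q$. A *copy* of $d$ is a new element with the same concept names and successors as $d$.

> ¹ We do not use the $\mathcal{ALC}\iota_L$ bisimulations of Sochański, Wałęga, and Zawidzki (2026), since as defined they do not preserve nested DDs. Let $\mathcal I$ consist of isolated elements $a,b$ with $A^{\mathcal I}=\{a\}$ and $B^{\mathcal I}=\{b\}$, and let $\mathcal J$ add a copy of $b$. Then $\{(a,a)\}$ satisfies their conditions, but $a$ satisfies $\{\iota(A\sqcup\{\iota B\})\}$ only in $\mathcal J$. Their separation of the two logics is unaffected.

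**Lemma 5.** *Adding any number of copies of unpinned elements to a model of $\mathcal O$ gives a model of $\mathcal O$. Every old element, and each of its copies, satisfies the same subconcepts of $\mathcal O$ and $Q$ as that element did before.*

*Proof.* By induction on subconcepts. The only case of interest is $\iota D.\top$. If $D$ had no instances, or at least two, this remains so. If it had exactly one, that instance was pinned and has not been copied. ∎

**Proposition 6.** *If $\mathcal O$ and $Q$ contain no hidden names, answer existence for the DD logics is in ExpTime.*

*Proof.* Let $\iota D_1.\top,\dots,\iota D_p.\top$ be the tests of this form in $\mathcal O$ and $Q$. We claim that an answer exists iff $\mathcal O\models\bigsqcup_j\iota D_j.Q$. If this entailment holds, then $\bigsqcup_j(D_j\sqcap\iota D_j.Q\sqcap\bigsqcap_{l<j}\neg\iota D_l.Q)$ is an answer, and Theorem 4 applies. Otherwise some model has no pinned instance of $Q$. After copying every instance of $Q$, no concept denotes just one of them, by Lemma 3(1). ∎

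Hiding one identifier destroys decidability. In the next proof, the ontology checks a grid condition only at the hidden element. To be sure of avoiding that element, an answer has to find a defect in the grid. The hidden identifier thus acts like the bound variable in undecidability proofs for hybrid logics (Marx 2002).

**Theorem 7.** *There are a fixed $\mathcal{ALC}\iota$ TBox and a fixed signature, hiding only one identifier $A$, such that the following problem is $\Sigma^0_1$-complete for each DD logic: given an ABox with atomic assertions, does $\neg A$ have an answer?*

*Proof.* Answer existence is always in $\Sigma^0_1$, since candidates can be enumerated and checked.

For hardness, we use the standard simulation of a universal Turing machine by tiles (Robinson 1971; Börger, Grädel, and Gurevich 1997). It gives a finite set $T$ with horizontal and vertical matching relations $H,V\subseteq T^2$ for which the following is $\Sigma^0_1$-hard: given $w=w_0\dots w_l\in T^+$, is there no tiling of $\mathbb N^2$ whose bottom row starts with $w$? Put
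$$\mathsf{Cell}(D)=\iota(\exists h.D).\top\ \sqcap\ \iota(\exists v.D).\top\ \sqcap\ \iota(\exists h.\exists v.D\sqcap\exists v.\exists h.D).\top .$$
The TBox consists of $\iota Z.\top$, $\iota A.\top$, $\mathsf{Cell}(A)$, $\top\sqsubseteq\bigsqcup_{t\in T}B_t$, and
$$B_{t'}\sqcap\exists h.B_t\sqsubseteq\bot\ \text{ for }(t,t')\notin H,\qquad B_{t'}\sqcap\exists v.B_t\sqsubseteq\bot\ \text{ for }(t,t')\notin V.$$
The signature contains all these names except $A$. The ABox consists of $a_0:Z$, the assertions $a_i:B_{w_i}$ for $i\le l$, and $h(a_{i+1},a_i)$ for $i<l$.

Suppose that a tiling exists. Interpret the $B_t$ on $\mathbb N^2$ according to it. Let $Z$ denote the origin and $a_i$ denote $(i,0)$. Let $h$ and $v$ lead one step left and one step down, respectively. Every choice of a singleton for $A$ gives a model. The extension of a concept over $\Sigma$ does not depend on this choice. If that extension is $\{d\}$, we may put $A$ at $d$. Hence there is no answer.

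Suppose that no tiling exists. By König's lemma, for some $k\ge l$ there is no tiling of $\{0,\dots,k\}^2$ starting with $w$. For $i,j\le k$, put
$$N_{ij}=\exists h^i.\exists v^j.Z,\qquad G_{ij}=\iota N_{ij}.\top\sqcap\neg\mathsf{Cell}(N_{ij}).$$
The rule $(G_{ij},N_{ij})$ is safe: under its guard, $N_{ij}$ is a singleton, and it differs from $A$ because $\mathsf{Cell}(A)$ holds. By Theorem 4, it suffices to show that these rules form a plan.

Assume that a model $\mathcal I$ satisfies no $G_{ij}$. By induction on $i+j$, each $N_{ij}$ denotes a singleton $\{d_{ij}\}$ and $\mathsf{Cell}(N_{ij})$ holds. Clearly $(d_{i+1,j},d_{ij})\in h^{\mathcal I}$ and $a_i^{\mathcal I}=d_{i0}$.

We show by induction on $i$ that $(\exists v.N_{ij})^{\mathcal I}=\{d_{i,j+1}\}$ for $j<k$. For $i=0$, this is the definition. If it holds for $i<k$, then $\exists h.\exists v.N_{ij}$ denotes $\{d_{i+1,j+1}\}$. By the last conjunct of $\mathsf{Cell}(N_{ij})$, this element satisfies $\exists v.\exists h.N_{ij}$, which is $\exists v.N_{i+1,j}$. That concept is a singleton by $\mathsf{Cell}(N_{i+1,j})$.

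Now give $(i,j)$ a tile $t$ with $d_{ij}\in B_t^{\mathcal I}$, choosing $w_i$ at $(i,0)$ for $i\le l$. This tiles $\{0,\dots,k\}^2$, a contradiction. ∎

The first half of the argument uses only that answers do not mention $A$. Undecidability therefore persists for stronger answer languages, including first-order logic.

One might hope to regain decidability by admitting only $\mathcal{ALC}$ answers. This fails for a different reason. If exactly two objects are candidates, each must decide from its own bounded neighbourhood whether it is the chosen one. An answer is then a locally computed 2-colouring of a graph of neighbourhoods, and we can make this graph encode a computation. Counter machines were used in a related setting, unification with nominals, by Wolter and Zakharyaschev (2008).

**Theorem 8.** *$\mathcal{ALC}$ answer existence is $\Sigma^0_1$-complete, even for $Q=\top$ and $\mathcal{ALC}\iota$ TBoxes in which only three identifiers are hidden.*

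*Proof.* We reduce the halting problem for deterministic two-counter machines started in state $q_0$ with empty counters (Minsky 1967). A transition is selected by the state and by which counters are zero. It changes each counter by at most one and never decrements zero. The machine halts when no transition applies. We may assume that states are *even* or *odd* and that each transition changes parity. We add a third counter, the *clock*, which every transition increments.

A *configuration* is a tuple $(q,v_1,v_2,v_3)$ with $v_i\in\mathbb N\cup\{\infty\}$, where $\infty\pm1=\infty$. It is *finite* if all $v_i$ are. Form an undirected graph by joining each configuration to its successor, if it has one, and also joining
$$c=(q_0,0,0,0)\quad\text{and}\quad c'=(q_0,0,0,1).$$

*The ontology.* Let $\Sigma$ consist of concept names $X$, $Z$, and $S_q$ for each state $q$, and of role names $r,r_1,r_2,r_3$. The TBox makes the $S_q$ pairwise disjoint and declares hidden identifiers $K_1,K_2,K_3$.

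An element $x$ satisfying $S_q$ has the configuration $(q,v_1,v_2,v_3)$, where $v_i$ is the least $k$ such that $x$ satisfies $\exists r_i.\exists r^k.Z$, or $\infty$ if there is none. Having a given finite configuration $e$ is expressed by an $\mathcal{ALC}(\Sigma)$ concept $\mathsf{Conf}_e$. Put
$$\mathsf{At}_i^0=\langle r_i\rangle K_i,\qquad \mathsf{At}_i^1=\langle r_i\rangle(\neg Z\sqcap\langle r\rangle K_i).$$
If $k_i\in\mathbb N\cup\{\infty\}$ is the $r$-distance from the instance of $K_i$ to $Z$, then $\mathsf{At}_i^j$ forces $v_i=k_i+j$.

For a transition $\delta$ from $q$ to $q'$, let $(j_i,j_i')$ be $(0,0)$, $(0,1)$, or $(1,0)$, according as $\delta$ keeps, increments, or decrements counter $i$. Let $D_\delta$ be the conjunction of $S_q$, the concepts $\mathsf{At}_i^{j_i}$, and the zero conditions of $\delta$, written with $\exists r_i.Z$ and its negation. Let $E_\delta=S_{q'}\sqcap\bigsqcap_i\mathsf{At}_i^{j_i'}$. With
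$$\mathsf{Pair}(D,E)=\iota(X\sqcap D).\top\sqcap\iota(X\sqcap\neg D).E,$$
the last axiom of the TBox is
$$\mathsf{Pair}(\mathsf{Conf}_c,\mathsf{Conf}_{c'})\sqcup\bigsqcup_\delta\mathsf{Pair}(D_\delta,E_\delta).$$
In every model, $X$ has exactly two instances, and their configurations are adjacent in the graph.

Let $e_t$ and $e'_t$ be the configurations reached in $t$ steps from $c$ and $c'$. They differ only in their clocks, which show $t$ and $t+1$.

*If the machine halts, there is an answer.* Suppose that it halts after $t$ steps. Let $R$ be the set of configurations from which $e_t'$ is reached in zero or more steps. Because of the clock, this takes at most $t+1$ steps, so $R$ is a finite set of finite configurations. We have $c'\in R$ and $c\notin R$. Since the machine is deterministic and $e_t'$ has no successor, a configuration that has a successor lies in $R$ iff its successor does.

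Consequently, the condition "the state is even iff the configuration is in $R$" holds at exactly one end of every edge. Hence
$$X\sqcap\Big(\bigsqcup_{q\text{ even}}S_q\leftrightarrow\bigsqcup_{e\in R}\mathsf{Conf}_e\Big)$$
is an answer.

*If the machine does not halt, there is no answer.* For an edge between finite configurations $(q,\bar v)$ and $(q',\bar v')$, build a model as follows. Take two disjoint, sufficiently long $r$-chains $m\to m-1\to\dots\to0$, with $Z$ true at $0$ only. Add $x$, satisfying $X$ and $S_q$, with an $r_i$-edge to position $v_i$ of the first chain for each $i$. Add $x'$ in the same way for $(q',\bar v')$. Put $K_i$ at position $\min(v_i,v_i')$ of the first chain.

Suppose that $C$ is an answer of role depth $d$. It cannot distinguish the two chains, so it holds at exactly one of $x$ and $x'$. Whether it holds at $x$ depends only on $q$ and the numbers $\min(v_i,d)$, and the same function determines its value at $x'$. Thus $C$ properly 2-colours the finite configurations. It colours $c$ and $c'$ differently and so, by induction, colours $e_t$ and $e'_t$ differently for all $t$. But $e_d$ and $e'_d$ agree when their counters are truncated at $d$, a contradiction. ∎

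**Corollary 9.** *In the settings of Theorems 7 and 8, no computable function of the input bounds the length of a shortest answer.*

*Proof.* Such a bound would leave finitely many candidates, each of which can be checked. ∎

## 4 Decision Procedures

Call $Q$ *tame* if it is given as $Q_0\sqcup Q_1$, where $Q_0$ is over $\Sigma$ and $Q_1$ has a finite extension in every model of $\mathcal O$. This covers all queries over $\Sigma$, single identifiers, and finite unions of identifiers. By Lemma 5, the condition on $Q_1$ holds iff all its instances in all models are pinned.

We treat two cases together. In *$u$-mode*, we seek an $\mathcal{ALC}_u$ answer to an arbitrary query. In *$\iota$-mode*, we seek an answer in a DD logic to a tame query.

Definability can be refuted with two bisimilar models, which Artale et al. (2023) represent by mosaics, that is, sets of types. To refute every choice of an object, we use one model that offers the candidates and one further model against each candidate. We also add weights to mosaics, so that they record uniqueness.

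### Certificates

Assume that the ABox has been removed and that $\mathcal O$ and $Q$ are in test form. Let $\mathsf{cl}$ consist of their subconcepts and the concept names in $\Sigma$, and let $n=|\mathsf{cl}|$.

A *type* is a set $t\subseteq\mathsf{cl}$ that respects $\top$, $\neg$, and $\sqcap$ within $\mathsf{cl}$, and contains $E$ whenever $D\in t$ and $D\sqsubseteq E$ is in $\mathcal O$. It is *pinned* if it contains both $D$ and $\iota D.\top$ for some $D$. So an element is pinned iff its type is. We write $t\to_r t'$ if, for all $\exists r.D\in\mathsf{cl}$, $D\in t'$ implies $\exists r.D\in t$.

A *profile* is a function $\pi$ from types to $\{0,1,2\}$, not identically zero, such that the following hold for all $t$ with $\pi(t)>0$ and all concepts of the indicated forms in $\mathsf{cl}$. Here $\#D=\sum_{s\ni D}\pi(s)$.

- $\exists u.D\in t$ iff $\#D\ge1$, and $\iota D.\top\in t$ iff $\#D=1$.
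- If $\exists r.D\in t$, then $t\to_r t'$ for some $t'\ni D$ with $\pi(t')>0$.

Every model has a profile, obtained by counting the instances of each type up to two. A profile is positive on at most $n$ pinned types, and has value $1$ on each of them.

A *tagged type* is a pair $\sigma=(i,t)$ with $0\le i\le n$. We write $D\in\sigma$ if $D\in t$, and call $\sigma$ pinned if $t$ is. There are at most $b=(n+1)2^n$ tagged types. We write $(i,t)\to_r(j,t')$ if $i=j$ and $t\to_r t'$. For sets of tagged types, $\ell\to_r\ell'$ means that every $\sigma\in\ell$ has some $\sigma'\in\ell'$ with $\sigma\to_r\sigma'$.

A family of such sets is *witnessed* if, whenever $\ell$ is in the family, $\exists r.D\in\sigma\in\ell$, and $r\in\Sigma$, there are $\ell'$ in the family and $\sigma'\in\ell'$ with $\ell\to_r\ell'$, $\sigma\to_r\sigma'$, and $D\in\sigma'$.

Given profiles $\pi_0,\dots,\pi_n$, a *mosaic* is a function $m$ from tagged types to $\{0,1,2\}$ with the following properties, where $|m|_i=\sum_t m(i,t)$.

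- $m(i,t)=0$ whenever $\pi_i(t)=0$.
- All members of the support of $m$ contain the same concept names from $\Sigma$.
- $|m|_i\ge1$ for all $i$. In $\iota$-mode, if $|m|_i=1$ for some $i$, then this holds for all $i$.

**Definition 10.** A *certificate* consists of profiles $\pi_0,\dots,\pi_n$ and a set $\mathcal M$ of mosaics such that:

**Witness.** The family of supports of members of $\mathcal M$ is witnessed.

**Count.** $\sum_{m\in\mathcal M}m(i,t)\ge\pi_i(t)$ for all $(i,t)$, with equality if $t$ is pinned.

**Failure.** Each $m\in\mathcal M$ has $|m|_i\ge2$ for some $i$, or has some $\sigma$ with $Q\notin\sigma$ in its support.

### Correctness

**Lemma 11.** *In either mode, if there is a certificate, then there is no answer.*

*Proof.* Define $\mathcal J_i$ on the triples $(m,t,c)$ with $m\in\mathcal M$ and $1\le c\le m(i,t)$. A triple satisfies the concept names in $t$. There is an $r$-edge from $(m,t,c)$ to $(m',t',c')$ iff $t\to_r t'$ and, in case $r\in\Sigma$, also $\operatorname{supp}(m)\to_r\operatorname{supp}(m')$.

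By induction, $(m,t,c)$ satisfies $D\in\mathsf{cl}$ iff $D\in t$. For existential restrictions, $\to_r$ excludes unwanted witnesses. Required witnesses come from **Witness** if the role is in $\Sigma$, and from the profile and **Count** otherwise. For tests, $\mathcal J_i$ contains each type $s$ at least $\pi_i(s)$ times, and not at all if $\pi_i(s)=0$. This settles $\exists u.D$, and also $\iota D.\top$ when $\#D\ne1$. If $\#D=1$, the only occurring type containing $D$ is pinned, so it occurs exactly once. Hence each $\mathcal J_i$ is a model of $\mathcal O$.

We claim that for each concept $C$ over $\Sigma$ in the answer language, taken in test form, there is $\mathcal M_C\subseteq\mathcal M$ such that, in every $\mathcal J_i$, a triple $(m,t,c)$ satisfies $C$ iff $m\in\mathcal M_C$. Atoms and Boolean connectives are immediate. The other cases are as follows.

- A triple $(m,t,c)$ satisfies $\exists r.D$ iff $\operatorname{supp}(m)\to_r\operatorname{supp}(m')$ for some $m'\in\mathcal M_D$.
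- The test $\exists u.D$ holds in $\mathcal J_i$ iff $\mathcal M_D\ne\emptyset$.
- The test $\iota D.\top$ holds in $\mathcal J_i$ iff $\mathcal M_D=\{m\}$ with $|m|_i=1$. In $\iota$-mode, this is independent of $i$.

If $C$ were an answer, $\mathcal M_C$ would consist of one mosaic $m$, with $|m|_i=1$ for all $i$ and with $Q$ in every member of its support. This contradicts **Failure**. ∎

For the converse, we need a small stock of concepts, fixed before the models are chosen, from which mosaics can be read off. Given models $\mathcal I_0,\dots,\mathcal I_n$ with disjoint domains, let $\Delta$ be the union of these domains. For $x\in\Delta^{\mathcal I_i}$ of type $t$, put $\tau(x)=(i,t)$.

**Lemma 12.** *One can compute in double exponential time a set $\Gamma\subseteq\mathcal{ALC}(\Sigma)$, stored with shared subconcepts, with the following property. For all models $\mathcal I_0,\dots,\mathcal I_n$ of $\mathcal O$ with disjoint domains, there is a map $\lambda$ from $\Delta$ to sets of tagged types such that:*

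1. *$\tau(x)\in\lambda(x)$, and every member of $\lambda(x)$ is $\tau(y)$ for some $y$ satisfying the same concept names from $\Sigma$ as $x$;*
2. *the family of values of $\lambda$ is witnessed;*
3. *if $a$ is pinned and $\tau(a)\in\lambda(x)$, then $\lambda(x)=\lambda(a)=\{\tau(y)\mid\lambda(y)=\lambda(a)\}$;*
4. *for each value $\ell$, some $\gamma_\ell\in\Gamma$ holds at exactly those $x\in\Delta$ with $\lambda(x)=\ell$.*

*Proof.* We refine labels in rounds. Let $\lambda_0(x)$ contain $\tau(y)$ for all $y$ satisfying the same concept names from $\Sigma$ as $x$. Given $\lambda_k$, let $\mu_k(x)$ consist of those $\sigma\in\lambda_k(x)$ such that, for every role $r\in\Sigma$:

(a) every $r$-successor $z$ of $x$ has some $\sigma'\in\lambda_k(z)$ with $\sigma\to_r\sigma'$;

(b) for every $\exists r.D\in\sigma$, some $r$-successor $z$ of $x$ has some $\sigma'\in\lambda_k(z)$ with $\sigma\to_r\sigma'$ and $D\in\sigma'$.

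Then put
$$\lambda_{k+1}(x)=\begin{cases}\{\tau(y)\mid\mu_k(y)=\mu_k(x)\}&\text{if }\mu_k(x)=\mu_k(a)\text{ for some pinned }a,\\ \{\sigma\in\mu_k(x)\mid\sigma\text{ is not pinned}\}&\text{otherwise.}\end{cases}$$
By induction on $k$,
$$\tau(x)\in\lambda_{k+1}(x)\subseteq\mu_k(x)\subseteq\lambda_k(x).$$
Indeed, $\tau(x)$ passes (a) and (b) using the actual types of the successors. In the first case of the definition, the middle inclusion holds because $\tau(y)\in\mu_k(y)=\mu_k(x)$. In the second case, $x$ is not pinned, so $\tau(x)$ is retained.

Let $\mathcal F_k$ be the family of all subsets of the sets $\lambda_k(x)$. These nonempty families decrease and have at most $\kappa=2^b$ members. So $\mathcal F_k=\mathcal F_{k+1}$ for some $k<\kappa$. Fix such a $k$ and put $\lambda=\lambda_{k+1}$. Statement 1 is immediate.

For Statement 2, let $\exists r.D\in\sigma\in\lambda(x)$ with $r\in\Sigma$, and take $z$ and $\sigma'$ from (b). By (a), $\lambda(x)\to_r\lambda_k(z)$. Since $\mathcal F_k=\mathcal F_{k+1}$, there is $y$ with $\lambda_k(z)\subseteq\lambda(y)$. Then $\lambda(y)$ and $\sigma'$ are the required witnesses.

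For Statement 3, let $a$ be pinned, so that no other element has tagged type $\tau(a)$. If $\tau(a)\in\lambda(x)$, the first case of the definition applies to $x$ and gives $\mu_k(x)=\mu_k(a)$. This implies $\lambda(x)=\lambda(a)$, which in turn implies $\tau(a)\in\lambda(x)$. The three conditions are therefore equivalent, and the statement follows.

It remains to construct $\Gamma$. The *history* of $\mathcal I_0,\dots,\mathcal I_n$ consists of the set of realised tagged types and, for each of the at most $n(n+1)$ pinned elements $a$, the chain
$$\lambda_0(a)\supseteq\mu_0(a)\supseteq\lambda_1(a)\supseteq\dots\supseteq\lambda_\kappa(a).$$
A chain is determined by the point at which each tagged type leaves it, so there are at most $(2\kappa+2)^b$ chains. Hence there are only $2^{O(n^2b^2)}$ objects that have the form of a history.

From a history alone we define, for $j\le\kappa$, concepts $L_{j,\sigma}$ and $M_{j,\sigma}$ expressing $\sigma\in\lambda_j(x)$ and $\sigma\in\mu_j(x)$. The concept $L_{0,\sigma}$ is $\bot$ if $\sigma$ is not realised, and otherwise is the conjunction of the $\Sigma$-literals of $\sigma$. Next,
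$$M_{j,\sigma}=L_{j,\sigma}\sqcap\bigsqcap_{r\in\Sigma}\Big(\forall r.\bigsqcup_{\sigma\to_r\sigma'}L_{j,\sigma'}\ \sqcap\bigsqcap_{\exists r.D\in\sigma}\exists r.\bigsqcup_{\sigma\to_r\sigma',\ D\in\sigma'}L_{j,\sigma'}\Big).$$
For $j<\kappa$, let $E_{j,a}$ be the conjunction of $M_{j,\sigma}$ for $\sigma\in\mu_j(a)$ and of $\neg M_{j,\sigma}$ for all other $\sigma$. It expresses $\mu_j(x)=\mu_j(a)$. Finally,
$$L_{j+1,\sigma}=\bigsqcup_{a:\ \sigma\in\lambda_{j+1}(a)}E_{j,a}\ \sqcup\ \Big(M_{j,\sigma}\sqcap\bigsqcap_a\neg E_{j,a}\Big),$$
where $a$ ranges over the pinned elements and the last disjunct is omitted if $\sigma$ is pinned. By induction, these concepts have the stated meaning in all tuples of models with the given history.

For every object that has the form of a history, every $j\le\kappa$, and every set $\ell$ of tagged types, put $\bigsqcap_{\sigma\in\ell}L_{j,\sigma}\sqcap\bigsqcap_{\sigma\notin\ell}\neg L_{j,\sigma}$ into $\Gamma$. This gives Statement 4. There are doubly exponentially many definitions, each of size polynomial in $b$ and $|\Sigma|$ in terms of earlier ones. ∎

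A *$\Gamma$-conjunction* contains exactly one of $\gamma$ and $\neg\gamma$ for each $\gamma\in\Gamma$. A *$\Gamma$-theory* is a conjunction that asserts or denies each test $\exists u.\gamma$ and, in $\iota$-mode, each test $\iota\gamma.\top$, for $\gamma\in\Gamma$. The *candidate rules* are the following.

- The rules $(\Theta\sqcap\exists u.N_1\sqcap\dots\sqcap\exists u.N_p,\ N_j)$, where $\Theta$ is a $\Gamma$-theory, $N_1,\dots,N_p$ are $\Gamma$-conjunctions, and $1\le j\le p\le n$.
- In $\iota$-mode only, the rules $(\iota\gamma.Q_0,\ \gamma)$ for $\gamma\in\Gamma$. These are always safe. Using Lemma 3(2) for $Q_0$, we write $\iota\gamma.Q_0$ as the guard $\iota\gamma.\top\sqcap\bigsqcup_\alpha\big(G_\alpha\sqcap\exists u.(\gamma\sqcap(Q_0)_\alpha)\big)$.

**Lemma 13.** *In either mode, if there is no certificate, then the safe candidate rules form a plan.*

*Proof.* Suppose that a model $\mathcal I_0$ satisfies the guard of no safe candidate. We construct a certificate.

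Let $a_1,\dots,a_p$ be the pinned elements of $\mathcal I_0$, so $p\le n$. Let $N_j$ be the $\Gamma$-conjunction true at $a_j$, let $\Theta$ be the $\Gamma$-theory true in $\mathcal I_0$, and put $G=\Theta\sqcap\bigsqcap_j\exists u.N_j$. No rule $(G,N_j)$ is safe. So for $1\le j\le p$ there is a model $\mathcal I_j$ of $\mathcal O$ with
$$\mathcal I_j\models G\quad\text{and}\quad\mathcal I_j\not\models\iota N_j.Q.\tag{1}$$
For $p<j\le n$, let $\mathcal I_j$ be isomorphic to $\mathcal I_0$. Make the domains disjoint, let $\pi_i$ be the profile of $\mathcal I_i$, and take $\lambda$ from Lemma 12.

All these models satisfy $\Theta$. By Lemma 12(4), every value of $\lambda$ is therefore taken in every $\mathcal I_i$. In $\iota$-mode, a value taken exactly once in one model is taken exactly once in each.

Call a value $\ell$ *single* if we are in $\iota$-mode, $\ell$ contains a pinned tagged type, and $\ell$ is taken exactly once in each model. Define $m_\ell$ with support $\ell$ by putting, for $\sigma\in\ell$,
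$$m_\ell(\sigma)=\begin{cases}1&\text{if $\sigma$ is pinned or $\ell$ is single,}\\2&\text{otherwise.}\end{cases}$$
We make three observations.

(i) If $\ell$ is taken at least twice in $\mathcal I_i$, then $|m_\ell|_i\ge2$. Indeed, $\ell$ is not single, and two elements with this value have different types or the same unpinned type.

(ii) If $\ell$ contains no pinned tagged type, then $|m_\ell|_i\ge2$ for all $i$.

(iii) If $\ell$ is single, then $|m_\ell|_i=1$ for all $i$, by Lemma 12(3).

In $\iota$-mode, every value falls under (ii), under (iii), or under (i) for all $i$. Together with Lemma 12(1), this shows that each $m_\ell$ is a mosaic in either mode. Let $\mathcal M$ be the set of these mosaics. **Witness** is Lemma 12(2).

For **Count**, a realised pinned tagged type lies in exactly one value, by Lemma 12(3), and has weight one there. Every other realised tagged type lies in some value. If two elements realise it, then either their values differ, or their common value is not single and gives it weight two.

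Suppose that $m_\ell$ violates **Failure**. Then $|m_\ell|_i=1$ for all $i$, and all members of $\ell$ contain $Q$. Take $x\in\Delta^{\mathcal I_0}$ with $\lambda(x)=\ell$. Then $x$ satisfies $Q$, and we claim that it is pinned. In $u$-mode, this follows from $m_\ell(\tau(x))=1$. In $\iota$-mode, (i) gives $\gamma_\ell^{\mathcal I_0}=\{x\}$. Since $\mathcal I_0\not\models\iota\gamma_\ell.Q_0$, the element $x$ satisfies $Q_1$, and so it is pinned by tameness.

Thus $x=a_j$ for some $j$, and $\gamma_\ell$ is a conjunct of $N_j$. In $\mathcal I_j$, the concept $N_j$ is nonempty because $G$ holds, and all its instances have value $\ell$. By (i), it has just one instance. The tagged type of that instance lies in $\ell$ and so contains $Q$. Hence $\mathcal I_j\models\iota N_j.Q$, contradicting (1). ∎

### Complexity

**Theorem 14.** *Answer existence is in 2ExpTime for $\mathcal{ALC}_u$ with arbitrary queries, and for each DD logic with tame queries. In both cases, if an answer exists, one can be computed and written out in triple exponential time.*

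*Proof.* By Lemmas 11 and 13 and Theorem 4, an answer exists iff there is no certificate. Note that in $u$-mode the candidate guards contain no $\iota$.

There are at most $3^b$ tuples of profiles and at most $3^b$ mosaics. Call a mosaic pinned if its support contains a pinned tagged type. By **Count**, a certificate has at most $n(n+1)$ pinned mosaics. We enumerate the doubly exponentially many choices of profiles and of at most this many pinned mosaics. For each choice, we add all unpinned mosaics satisfying **Failure**. We then repeatedly delete unpinned mosaics that lack a required witness, and check whether the result is a certificate.

If some certificate has the chosen profiles and pinned mosaics, none of its mosaics is ever deleted. The result then satisfies **Witness** and **Failure**. It also satisfies **Count**, since its additional mosaics are unpinned. So the procedure finds a certificate iff one exists, in double exponential time.

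To compute an answer, let $\|\Gamma\|$ be the number of distinct subconcepts in $\Gamma$, which is doubly exponential. There are $2^{O(n\|\Gamma\|)}$ candidate rules. A rule $(G,N)$ is safe iff $\mathcal O\cup\{G,\neg\iota N.Q\}$ is unsatisfiable. After abbreviating subconcepts by fresh names, this ontology has double exponential size, so the check takes triple exponential time. Written out, a concept in $\Gamma$ has length $2^{O(\|\Gamma\|)}$. The plan of Lemma 13 thus has triple exponential length, and Theorem 4 converts it into an answer. ∎

## 5 Lower Bounds

Both bounds of Theorem 14 are optimal, even when any describable object is acceptable. Full proofs of the next two theorems are given under Proof Details.

**Theorem 15.** *For $\mathcal{ALC}_u$ and each DD logic, answer existence is 2ExpTime-hard, already for $Q=\top$ and $\mathcal{ALC}\iota$ TBoxes.*

*Proof sketch.* We reduce explicit definability of a concept $B$ in $\mathcal{ALC}$ with nominals. Two marked elements point to an instance and a non-instance of $B$, in two separate models of the given TBox. All other elements may have indistinguishable twins. A definition of $B$ tells the marked elements apart. Without one, there is a model in which nothing can be described. ∎

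**Theorem 16.** *There are $\mathcal{ALC}\iota$ TBoxes $\mathcal O_n$ of size polynomial in $n\ge1$, and signatures $\Sigma_n$, such that $\top$ has an $\mathcal{ALC}(\Sigma_n)$ answer under $\mathcal O_n$, but every $\mathcal{ALC}\iota_u(\Sigma_n)$ answer has length at least $2^{2^{2^n}-3}$.*

*Proof sketch.* Again there are two marked elements. If they look alike, then $2^n$ hidden checks apply to the same structure, and together they bound its depth by $2^{2^n}-1$. At bounded depth, a hidden recursively defined concept becomes definable, and it separates the marked elements after all. In one model, every concept separating them doubles in length at each of doubly exponentially many levels. ∎

The use of a nominal to synchronise exponentially many checks follows Artale et al. (2023). Finite models that require exponentially long modal descriptions are due to Figueira and Gorín (2010); see also Wißmann, Milius, and Schröder (2022). Jung, Kołodziejski, and Wolter (2026) prove a triple exponential bound for interpolants. In Theorem 16, the answer is free to choose its object and to use DDs.

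## 6 Conclusions

Checking a descriptive answer takes exponential time, but deciding whether there is one is impossible in general. This holds both for the logics with local or global DDs and for plain $\mathcal{ALC}$ answers. Answers in $\mathcal{ALC}_u$ avoid both obstacles: they can coordinate a choice across a model, but cannot test uniqueness. For these answers, and for answers with DDs to tame queries, existence is 2ExpTime-complete and the worst-case length is triple exponential. In particular, with DDs it is decidable whether a hidden individual can be described, but undecidable whether something other than it can.

We leave open the existence of $\mathcal{ALC}$ answers when nothing is hidden, and the extension of Theorem 14 to inverse roles.

## Proof Details

### Proof of Theorem 15

Let $\mathcal{ALCO}$ be $\mathcal{ALC}$ with nominals. We use two results of Artale et al. (2023). First, it is 2ExpTime-hard to decide, given an $\mathcal{ALCO}$ TBox $\mathcal T$, a concept $B$, and a signature $\Sigma$ that may contain nominals, whether $\mathcal T\models B\equiv D$ for some $D\in\mathcal{ALCO}(\Sigma)$. Second, if there is no such $D$, then there are models $\mathcal I_1,\mathcal I_2$ of $\mathcal T$ with elements $d_1\in B^{\mathcal I_1}$ and $d_2\in(\neg B)^{\mathcal I_2}$ that satisfy the same $\mathcal{ALCO}(\Sigma)$ concepts.

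Regard nominals as concept names. Take fresh concept names $X,U_1,U_2$, fresh identifiers $P_1,P_2$, and a fresh role $g$. The new TBox contains
$$X\equiv P_1\sqcup P_2,\qquad P_1\sqsubseteq\langle g\rangle(U_1\sqcap B),\qquad P_2\sqsubseteq\langle g\rangle(U_2\sqcap\neg B),$$
and, for $i=1,2$:

- $U_i\sqcap E\sqsubseteq E'$ for each $E\sqsubseteq E'$ in $\mathcal T$;
- $U_i\sqsubseteq\forall r.U_i$ for each role $r$ in the input;
- $\iota(U_i\sqcap A).\top$ for each nominal $A$ in the input.

The new signature is $\Sigma'=\Sigma\cup\{X,g\}$.

In every model, the restriction to $U_i$ is a model of $\mathcal T$, and passing to it preserves the truth of $\mathcal{ALC}$ concepts over the input symbols. So if $D$ defines $B$, then $X\sqcap\exists g.D$ holds exactly at the instance of $P_1$. It is an answer in all our languages.

If $B$ has no definition, take $\mathcal I_1,d_1,\mathcal I_2,d_2$ as above. Form the disjoint union of $\mathcal I_1$, labelled $U_1$, of $\mathcal I_2$, labelled $U_2$, and of an unlabelled isomorphic copy of each. For $i=1,2$, add an element $p_i$ satisfying only $X$ and $P_i$, with a single $g$-edge to $d_i$. This is a model of the new TBox. The elements $p_1$ and $p_2$ satisfy the same $\mathcal{ALC}(\Sigma')$ concepts, and every other element satisfies the same such concepts as its twin. By Lemma 3(1), no $\mathcal{ALC}\iota_u(\Sigma')$ concept denotes a singleton in this model. ∎

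### Proof of Theorem 16

*The ontology.* Let $\Sigma_n=\{X,A,B_1,\dots,B_n,r,s,g\}$. The hidden names are $H_1,\dots,H_n,F,W$ and the identifiers $P_1,P_2,K$. The bits $B_i$ give each element a *letter*, and the bits $H_i$ give it an *index*, both in $\{0,\dots,2^n-1\}$. Let $\mathsf{Eq}$ and $\mathsf{Lt}$ be Boolean concepts of polynomial size saying that the letter is equal to the index and smaller than it, respectively. Besides the identifier axioms, $\mathcal O_n$ contains
$$X\equiv P_1\sqcup P_2,\qquad P_2\sqsubseteq\forall g^n.K,\qquad P_1\sqsubseteq\exists g^n.W\sqcap\exists g^n.\neg W,$$
$$W\equiv A\sqcup(\exists r.W\sqcap\exists s.W),\qquad F\sqcap\mathsf{Eq}\sqsubseteq\bot,$$
and, for $1\le i\le n$ and $\rho\in\{r,s\}$,
$$P_1\sqsubseteq\forall g^{i-1}.(\exists g.\forall g^{n-i}.H_i\sqcap\exists g.\forall g^{n-i}.\neg H_i),$$
$$H_i\sqsubseteq\forall\rho.H_i,\qquad\neg H_i\sqsubseteq\forall\rho.\neg H_i,\qquad\mathsf{Eq}\sqcup(F\sqcap\mathsf{Lt})\sqsubseteq\forall\rho.F.$$

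Call the elements reached from the instance of $P_1$ by $n$ steps along $g$ the *leaves*. Every index occurs at some leaf.

A word is *$j$-good* if a letter larger than $j$ stands between any two occurrences of $j$. The axioms for $H_i$ and $F$ ensure that the letters along any $\{r,s\}$-path from an element of index $j$ form a $j$-good word.

Put $d=2^{2^n}-1$. A word that is $j$-good for all $j$ has length at most $d$. This follows by induction on the alphabet, since the largest letter occurs at most once. The bound is attained by $w_{2^n}$, where $w_0$ is empty and $w_{j+1}=w_j\,j\,w_j$.

*An answer exists.* Put $W_0=\bot$ and $W_{k+1}=A\sqcup(\exists r.W_k\sqcap\exists s.W_k)$. By induction, $W$ and $W_k$ agree at every element from which all $\{r,s\}$-paths have at most $k$ nodes. Let $\mathcal D$ consist of $W_d$ and, for each word $w$ of length $d+1$, an $\mathcal{ALC}(\Sigma_n)$ concept saying that some $\{r,s\}$-path from the current element spells $w$.

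In every model, two leaves disagree on a member of $\mathcal D$. Suppose otherwise. A word of length $d+1$ spelled from one leaf would then be spelled from all of them. It would be $j$-good for all $j$, which is impossible. Hence $W$ agrees with $W_d$ at all leaves, so all leaves agree on $W$. This contradicts the axiom for $P_1$.

The instance of $P_2$ reaches at most one element in $n$ steps along $g$. Therefore
$$X\sqcap\bigsqcup_{D\in\mathcal D}(\exists g^n.D\sqcap\exists g^n.\neg D)$$
holds exactly at the instance of $P_1$, and it is an answer.

*A model requiring long answers.* A *ladder* has elements $x_k,y_k,z_k$ on each level $k=1,\dots,d$. Elements on the same level have the same letter, and levels $d,\dots,1$ spell $w_{2^n}$. Only $x_1$ satisfies $A$. All $r$-edges and $s$-edges from level $k+1$ to level $k$ are present, except for the $r$-edge from $y_{k+1}$ to $x_k$ and the $s$-edge from $z_{k+1}$ to $x_k$. Interpreting $W$ as $\{x_1,\dots,x_d\}$ satisfies its axiom.

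Take one ladder for each index $j$, and give all its elements this index. Make $F$ true on a level if some higher level has letter $j$ and all levels strictly between have smaller letters. The axioms for $F$ hold because $w_{2^n}$ is $j$-good.

Now add the following.

- A full binary $g$-tree of depth $n$ with root $p_1$. The branch with bits $b_1\dots b_n$ ends at $x_d$ in the ladder whose index has these bits.
- A $g$-edge from the parent of $x_d$ in ladder $0$ to $y_d$ in ladder $0$.
- A $g$-path of length $n$ from a new element $p_2$ to $x_d$ in ladder $0$. This last element is the instance of $K$.
- A copy of each element outside the ladders, except $p_1$ and $p_2$.

Let $p_i$ satisfy $X$ and $P_i$, and let no other concept names hold outside the ladders. The result is a model of $\mathcal O_n$.

Let $C$ be any $\mathcal{ALC}\iota_u(\Sigma_n)$ answer. By Lemma 3(1), some $C'\in\mathcal{ALC}(\Sigma_n)$ with no more occurrences of atoms denotes a singleton in this model. Every element other than $p_1,p_2$ has an indistinguishable twin, since there are at least two ladders. So $C'$ separates $p_1$ from $p_2$.

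Some subconcept of $C'$ must then separate $x_d$ from $y_d$. Otherwise, induction on subconcepts would show that all elements at the same $g$-distance $i\le n$ from $\{p_1,p_2\}$ agree on them. For $i=n$, this is the assumption together with the $\Sigma_n$-isomorphism of the ladders. For $i<n$, these elements satisfy the same names from $\Sigma_n$, have no $r$- or $s$-successors, and have at least one $g$-successor, all at distance $i+1$.

Let $f(k)$ be the least number of occurrences of atoms in an $\mathcal{ALC}(\Sigma_n)$ concept that holds at $x_k$ and fails at both $y_k$ and $z_k$. Consider a concept separating $x_{k+1}$ from $y_{k+1}$ as a Boolean combination of atoms and existential restrictions. One of these constituents separates the two elements. It must have the form $\exists r.D$, where $D$ holds at $x_k$ and fails at $y_k$ and $z_k$. In the same way, separating $x_{k+1}$ from $z_{k+1}$ requires a constituent $\exists s.D'$ with $D'$ of this kind.

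Hence $f(k+1)\ge2f(k)$, and so $f(k)\ge2^{k-1}$. A concept separating $x_d$ from $y_d$ therefore has at least
$$f(d-1)\ \ge\ 2^{d-2}\ =\ 2^{2^{2^n}-3}$$
occurrences of atoms, and the same holds for $C$. ∎
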